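# Exact Representation of Semialgebraic Functions by Rectified Functional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional neural networks of (Guss, 2015) have a continuum of neurons in every layer, yet with piecewise polynomial weight surfaces they have only finitely many parameters. We ask which functions they compute exactly when the activation is the rectifier. For discrete networks the answer is the piecewise linear functions.

We prove that every continuously differentiable semialgebraic function of $n$ variables is computed exactly, on any compact set, by a network whose depth depends only on $n$. Consequently the networks compute precisely the compositions of affine functions and homogeneous semialgebraic functions that are $C^1$ away from the origin.

Continuity of the derivative cannot be dropped. The function $y(x^2+y^4)^{1/4}$ is differentiable everywhere and locally Lipschitz, but no network computes it near the origin. We identify the obstruction and show that it is the only one in two variables. Finally, no amount of depth compensates for a bound on the polynomial degree.

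## Contents

1. Introduction
2. Rectified Functional Neural Networks
3. Exact Representation
4. Conclusion

# 1 Introduction

Universal approximation does little to distinguish one neural architecture from another, since almost all of them have it. The class of functions that an architecture computes with no error is more informative. We study this class for networks whose layers are integral transforms.

## 1.1 Functional Neural Networks

In (Guss, 2015) the neurons of a layer are indexed by an interval, and the weight matrix becomes a surface. Two kinds of surface occur there: piecewise constant ones, which recover discrete networks, and polynomial ones, which are used for training. The following definition contains both. We write $z_+=\max(z,0)$.

**Definition 1.1.1.** *We call $\mathcal F$ a rectified functional neural network of depth $D$ if $\sigma^{(0)}=\xi$ is the input,*

$$\sigma^{(l+1)}(j)=\left(\int_0^{N_l}\sigma^{(l)}(i)\,w^{(l)}(i,j)\,di+\beta^{(l)}(j)\right)_+\qquad(0\le l<D),$$

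*and the output is given by the same formula for $l=D$ without the rectifier. Here the $N_l$ are positive integers, each $w^{(l)}$ is a polynomial on every square of the integer grid, and each $\beta^{(l)}$ is a polynomial between consecutive integers.*

Such a network reads finitely many moments of $\xi$ and returns finitely many polynomial coefficients. We therefore lose nothing by considering real functions of finitely many variables.

**Definition 1.1.2.** *We say that $f$ is representable on $X\subset\mathbb R^n$ if some $\mathcal F$ maps the step function with values $x_1,\dots,x_n$ to the constant $f(x)$, for every $x\in X$.*

## 1.2 Semialgebraic Functions

A function is *semialgebraic* if its graph is a Boolean combination of polynomial inequalities, and *Nash* if it is also $C^\infty$. We use these notions over arbitrary real closed fields, together with Tarski's transfer principle and two standard facts (Bochnak, Coste and Roy, 1998; Basu, Pollack and Roy, 2006).

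First, let $R\subset K$ be real closed, and call $a\in K^m$ *generic* if its coordinates are algebraically independent over $R$. A semialgebraic condition over $R$ that holds at such a point holds on an open $R$-semialgebraic set containing it. The elements of $K$ algebraic over $R(a)$ are the values at $a$ of Nash functions over $R$. The derivations $\partial_j=\partial/\partial a_j$ act on them by differentiating these functions.

Second, the germs at $0^+$ of semialgebraic functions over $K$ form a real closed field $K\langle t\rangle$, the field of algebraic Puiseux series. A first-order statement about finitely many germs holds in $K\langle t\rangle$ exactly when it holds in $K$ for all small $t>0$.

Throughout, $|x|$ is the maximum norm and *homogeneous* means positively homogeneous of degree one.

## 1.3 The Research Question

Guss singles out the linear rectifier as the activation for which the layers can be integrated in elementary terms (Section 3.3 of his paper). He closes by asking whether closed forms exist for other activations. We turn the question around: **which closed forms do rectified functional neural networks produce?**

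The main answer is Theorem 3.5.2: they produce every $C^1$ semialgebraic function. Section 2.3 shows that not every Lipschitz semialgebraic function occurs, and Theorem 3.6.1 determines exactly which ones do in two variables.

# 2 Rectified Functional Neural Networks

Networks with a continuous hidden layer were studied earlier by Le Roux and Bengio (2007). For discrete rectifier networks, Arora, Basu, Mianjy and Mukherjee (2018) showed that the exactly representable functions are the continuous piecewise linear ones. Rectified transformers go further but remain piecewise polynomial (Lai, Lim and Liu, 2024).

Two earlier results are closest to ours. Mis, Lassas and de Hoop (2025) represent bounded semialgebraic functions by a differential equation whose vector field involves a matrix inverse. Their representation becomes exact in the limit of infinitely many solver steps. González-Vega, Lombardi and Mahé (1998) express the continuous semialgebraic functions integral over the polynomial ring through "virtual roots", which are continuous but not Lipschitz.

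We have a bounded number of layers, each of which is globally Lipschitz. This is the source of the difficulty. One cannot find a root and divide by a discriminant when the discriminant vanishes somewhere.

## 2.1 The Core Idea

The fast forward propagation of (Guss, 2015) stores only the moments of each layer. We regard these moments as the gates of a circuit.

**Definition 2.1.1.** *We call*

$$I_k(c)=\int_0^1T^k\,(c_0+c_1T+\dots+c_dT^d)_+\,dT$$

*a gate of degree $d$. A circuit is a function built from the coordinates and the constant $1$ by linear combinations and gates. Its depth is the largest number of nested gates. It is homogeneous if the constant $1$ is not used, and bounded if all its coefficients lie in $[-1,1]$.*

A gate is evaluated by taking an antiderivative between consecutive roots. Gates are therefore semialgebraic and make sense over every real closed field. Since terms may be repeated, a bounded circuit may use any coefficient that is bounded by an integer. Over $\mathbb R$, boundedness is no restriction.

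**Lemma 2.1.2.** *A function is representable with depth at most $D$ if and only if it agrees with a real circuit of depth at most $D$. The degrees of the gates correspond to the degrees in $j$ of the weights and biases.*

*Proof.* On each unit interval, the argument of the rectifier is a polynomial. Its coefficients are affine functions of the moments of the preceding layer over its unit intervals, and any affine functions can be prescribed. The moments of the new layer are gates in these coefficients. A value is carried through a layer by $z=z_+-(-z)_+$. □

**Lemma 2.1.3.** *The following hold over every real closed field.*

*(a) A bounded circuit has an integer Lipschitz constant, and is bounded by an integer on $[-1,1]^n$.*

*(b) Replacing the constant $1$ in a circuit $H$ by a new input $t$ gives a homogeneous circuit $H^h$, with $H^h(x,t)=tH(x/t)$ for $t>0$.*

*(c) There is a homogeneous bounded circuit $\mu$ of depth one such that $\mu(a,b,c)=ab/c$ whenever $|a|,|b|\le c$ and $c>0$.*

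*(d) On any cube $[-M,M]^n$ with $M$ an integer, a polynomial with coefficients in $[-1,1]$ is a bounded circuit of depth one.*

*(e) The maximum of any number of inputs is a homogeneous bounded circuit of depth two.*

*Proof.* Gates are homogeneous and are $1$-Lipschitz in each argument, which gives (a) and (b).

For $|z|\le 2c$ we have $I_0(z+2c,-4c)=z^2/(8c)+z/2+c/2$. Applying this to $z=a\pm b$ gives (c).

For $0\le z\le1$ we have $I_k(z,-1)=z^{k+2}/((k+1)(k+2))$. Every monomial is a rational combination of powers of rational affine forms that map the cube into $[0,1]$. This gives (d).

Over $\mathbb R$, (e) is the theorem that maxima are rectifier networks with two hidden layers (Brunck et al., 2026; Zimmermann, 2026). By transfer the coefficients may be taken real algebraic. The constants may be deleted because the maximum is homogeneous. □

The theorem cited for (e) is needed only for our depth bound. A binary tree of maxima suffices for everything else.

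## 2.2 Roots from Integrals

A gate integrates a polynomial up to its roots. The next two lemmas recover the roots themselves.

**Lemma 2.2.1.** *Let $0<\omega<1$, and let the polynomial $P$ be positive on $[0,\omega)$ and negative on $(\omega,1]$. Then*

$$\begin{aligned}S_0:=P'(\omega)^2&=P'(0)^2-2P(0)P''(0)-2\int_0^1P_+\,P'''\,dT,\\ S_1:=\omega P'(\omega)^2&=-P(0)P'(0)-\int_0^1P_+\,(3P''+2TP''')\,dT.\end{aligned}$$

*Thus $S_0$ and $S_1$ are integer quadratic forms in the coefficients $c$ of $P$ and the gates $I_k(c)$.*

*Proof.* The derivative of $P'^2-2PP''$ is $-2PP'''$. The derivative of $TP'^2-PP'-2TPP''$ is $-P(3P''+2TP''')$. Integrate both from $0$ to $\omega$. □

To select one root among several we adapt sign determination by Thom encodings (Basu, Pollack and Roy, 2006).

**Lemma 2.2.2.** *Let $A\supset\mathbb Q$ be a subring of a real closed field. Let $P\in A[T]$ be monic of degree $d$, and suppose that $T(T-1)P'P''\cdots P^{(d)}$ is invertible modulo $P$. Then every root $\omega\in(0,1)$ of $P$ is an $A$-linear combination of gates with arguments in $A$.*

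*Proof.* Put $\epsilon_j=\operatorname{sign}P^{(j)}(\omega)$. For $J\subset\{1,\dots,d\}$ let $U_J=P'\prod_{j\in J}\epsilon_jP^{(j)}$. Choose $V$ with $VP'\equiv1\pmod P$. Since $T(T-1)U_J^2$ is invertible modulo $P^2$, it has a multiple $G_J\in A[T]$ congruent to $T-VP$ modulo $P^2$.

The derivative $G_J'$ is divisible by $U_J$ and by $P$, so $G_J'=PU_Jq_J$ with $q_J\in A[T]$. Moreover $G_J$ fixes each root of $P$, and it vanishes at $0$, at $1$ and at the roots of $U_J$. Integrating over the intervals where $PU_J>0$ gives

$$\int_0^1(PU_J)_+\,q_J\,dT=-\sum_{\omega'}\omega'\prod_{j\in J}\epsilon_j\operatorname{sign}P^{(j)}(\omega'),$$

where $\omega'$ runs over the roots of $P$ in $(0,1)$. By Thom's lemma, the signs of the derivatives distinguish these roots. The sum over all $J$ is therefore $-2^d\omega$. □

## 2.3 Two Obstructions

Every representable function is Lipschitz and semialgebraic. Two further restrictions are less evident. The first is algebraic.

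**Theorem 2.3.1.** *Let $\ell$ be prime. The function $x^{1+1/\ell}$ is representable on $[0,1]$ with degree $\ell$. It is not representable on any subinterval with degree less than $\ell$, at any depth.*

*Proof.* For $0\le x\le\delta$ and every integer $q\ge1$,

$$x\,(x/\delta)^{1/q}=\frac{q+1}{q}\int_0^1(x-\delta T^q)_+\,dT.\tag{2.3.1}$$

This proves the first claim. For the second, evaluate a circuit of degree $d<\ell$ at a generic point $x$ of the subinterval. The value of each gate lies in the field generated by its arguments and some roots of the corresponding polynomial. The output thus lies in a tower over $\mathbb R(x)$ whose steps have degree at most $d$. Such a tower contains no element of degree $\ell$. □

The second restriction concerns magnification about a moving centre.

**Definition 2.3.2.** *We call $\phi:[0,\infty)\to\mathbb R$ a blow-up of $f$ at $p$ if*

$$\phi(z)=\lim_{r\to\infty}\frac{f(x_r+\epsilon_rze)-f(x_r)}{\epsilon_r}$$

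*for some vector $e$ and sequences $x_r\to p$ and $\epsilon_r\downarrow0$. We say that $\phi$ has an asymptote if $\phi(z)=cz+O(1)$ for some $c$.*

**Theorem 2.3.3.** *Every blow-up of a real circuit has an asymptote. In particular $y(x^2+y^4)^{1/4}$ is not representable on any neighbourhood of the origin.*

*Proof.* A gate $I$ is $C^1$ away from $c=0$, since its partial derivatives are integrals of monomials over the set where the polynomial is positive.

We show by induction on the circuit that, along a subsequence, its difference quotients converge to a circuit in $z$. Linear combinations cause no difficulty. Consider a gate with arguments $c(x)$. Put $b_r=c(x_r)/\epsilon_r$, and let $v_r(z)\to v(z)$ be the difference quotients of $c$. The difference quotient of the gate is $I(b_r+v_r)-I(b_r)$.

Along a subsequence, either $b_r\to b$, or $|b_r|\to\infty$ and $b_r/|b_r|\to b$. The limit is $I(b+v)-I(b)$ in the first case and $\nabla I(b)\cdot v$ in the second. Both are circuits.

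Thus $\phi$ is a circuit, and $\phi(z)-z\phi^h(1,0)=\phi^h(z,1)-\phi^h(z,0)$ is bounded.

For the example take $x_r=(0,1/r)$, $\epsilon_r=1/r^2$ and $e=(1,0)$. The blow-up is $(1+z^2)^{1/4}-1$, which has no asymptote. □

This example $f$ is analytic away from the origin and differentiable at it. With $\rho=(x^2+y^4)^{1/4}$ we have $|f_x|\le1/2$ and $|f_y|\le2\rho$. It fails to be $C^1$ only because $f_x$ is discontinuous at one point.

# 3 Exact Representation

We now show that continuity of the derivative removes every obstruction. Near a point, a $C^1$ semialgebraic function differs from its linear part by a function with Lipschitz constant $t^\epsilon$ on the cube of radius $t$. On a facet of this cube the difference has one variable fewer, if we regard $t$ as an infinitesimal constant.

An induction on dimension therefore needs a quantitative theorem over fields with infinitesimals, in which the weights lose only an arbitrarily small power of $t$. The device of allowing such a loss comes from almost ring theory (Gabber and Ramero, 2003).

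## 3.1 Scales and Gauges

**Definition 3.1.1.** *We call $s\in R$ a scale if $0<s<1/k$ for all positive integers $k$, and every positive element of $R$ exceeds some power of $s$. We put*

$$\nu(g)=\inf\{2^{-q}:q\in\mathbb Q,\ |g|\le s^q\}.$$

Then $\nu$ is a non-archimedean absolute value that induces the order topology. It is nondecreasing in $|g|$, and its values are dense in $[0,\infty)$. Elements with $\nu<1$ are infinitesimal, and $\nu(I_k(c))\le\max_i\nu(c_i)$. Like every convex valuation of a real closed field, it is henselian with real closed residue field.

In this subsection and the next, $R\subset K$ are real closed fields with a common scale $s$, and $L$ is a real closed field between them.

**Definition 3.1.2.** *We call a sequence of maps $p_0\ge p_1\ge\cdots$ from $L$ to $[0,\infty]$, vanishing at $0$, a gauge if the following hold.*

*(G1) $p_D(g+h)\le\max(p_D(g),p_D(h))$, and $p_D(\lambda g)=\nu(\lambda)p_D(g)$ for $\lambda\in R^\times$.*

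*(G2) If $g$ is a product of finitely many nonzero $g_i$, or the inverse of one of them, then $p_{D+1}(g)/\nu(g)\le\max_ip_D(g_i)/\nu(g_i)$.*

*(G3) $p_{D+1}(I_k(c))\le\max_ip_D(c_i)$.*

For example, every $R$-derivation $\partial$ of $L$ gives the constant gauge $p_D=\nu\circ\partial$. To see (G3), note that each endpoint of integration is $0$, $1$ or a root of the integrand. The endpoints therefore contribute nothing, and $\partial I_k(c)$ is a combination of the $\partial c_i$ with coefficients in $[0,1]$.

**Lemma 3.1.3.** *Let $p$ be a gauge.*

*(a) Let $P$ and $\omega$ be as in Lemma 2.2.1, with $P'(\omega)\neq0$. If the coefficients of $P$ satisfy $\nu\le1$ and $p_D\le C$, then $p_{D+4}(\omega)\le C/\nu(P'(\omega))^2$.*

*(b) Suppose $0\ne y=\sum_{i=0}^dq_iy^i$, with $\nu(q_iy^i)<\nu(y)$ for $i\ge1$. Then*

$$p_{D+4}(y)\le\max\Big(p_D(1)\,\nu(y),\ \max_ip_D(q_i)\,\nu(y)^i\Big).$$

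*Proof.* (a) The three rules give $p_{D+2}(S_0),\,p_{D+2}(S_1)\le C$. Apply (G2) twice to $\omega=S_1/S_0$, using $\nu(S_1)\le\nu(S_0)$.

(b) We have $\nu(q_0)=\nu(y)$. Choose $\lambda\in R$ with $\nu(\lambda)$ slightly larger than $\nu(y)$, so that $\nu(q_i\lambda^{i-1})<1$ for all $i\ge0$. The polynomial

$$P(T)=\tfrac12-T+\sum_iq_i\lambda^{i-1}(T-\tfrac12)^i$$

is decreasing on $[0,1]$. It has the root $\omega=\frac12+y/\lambda$, and $\nu(P'(\omega))=1$. Apply (a), multiply by $\nu(\lambda)$, and let $\nu(\lambda)$ decrease to $\nu(y)$. □

The next lemma is a Cauchy estimate. For derivations it is related to the Kähler seminorm of Temkin (2016). We need it for circuits as well.

**Lemma 3.1.4.** *Let $F$ be real closed, with $R\subset F\subset L$ and $L$ algebraic over $F(b)$. If $p_D\le C\nu$ on $F$ and on all $b-\theta$ with $\theta\in F$, then $p_{D+14}\le C\nu$ on $L$.*

*Proof.* We enlarge the field in four steps.

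**Rational functions.** Every polynomial over $F$ is a product of a constant and factors $b-\theta$ and $(b-\theta)^2+\gamma^2$. The absolute value of a sum of squares is the largest absolute value of its terms. Hence $p_{D+3}\le C\nu$ on $E=F(b)$.

**Radicals.** Let $W$ be the group of positive $\omega\in L$ having some power $\omega^\ell$ in $E$. The ratio $p_{D+7}(\omega)/\nu(\omega)$ is unchanged on multiplying $\omega$ by a positive element of $R$. We may thus take $\nu(\omega)<1$ arbitrarily close to $1$. Lemma 3.1.3(a), applied to $\omega^\ell-T^\ell$, then gives $p_{D+7}\le C\nu$ on $W$.

By Zorn's lemma, choose a maximal group $W_1$ with $E_{>0}\subset W_1\subset W$ whose elements of absolute value $1$ all lie in $E$. The group $\nu(W_1)$ is divisible, since otherwise we could adjoin a root of prime order. Hence $\nu(W_1)=\nu(L^\times)$.

Every element of the field $E_1=E[W_1]$ is a signed sum of elements of $W_1$. Two terms of equal absolute value have their ratio in $E$ and can be combined. So we may assume that the terms have distinct absolute values, and $p_{D+7}\le C\nu$ on $E_1$.

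**Residues.** Fix $g\in L^\times$, and let $A$ be the valuation ring of $E_1$. The residue field of $E_1(g)$ is generated over that of $E_1$ by one element $\bar\omega$, of degree $d$ say. We may take $0<\bar\omega<1$. Lift its minimal polynomial to a monic $P\in A[T]$, and lift $\bar\omega$ to a root $\omega\in L$.

The reduction of $P$ is irreducible, so Lemma 2.2.2 applies and gives $p_{D+9}(\omega)\le C$. For $e_i\in E_1$ we have $\nu(\sum_{i<d}e_i\omega^i)=\max\nu(e_i)$. Hence $p_{D+10}\le C\nu$ on $E_2=E_1(\omega)$.

**Limits.** We use Ostrowski's theorem: in residue characteristic zero, the degree of a finite extension of a complete valued field is its ramification index times its residue degree (Engler and Prestel, 2005). The completion of $E_1(g)$ thus has degree $d$ over that of $E_1$. By Hensel's lemma it contains $\omega$, so it is generated by $\omega$. Therefore $g$ is a limit of elements $e\in E_2$.

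Let $\Pi$ be the minimal polynomial of $g$ over $E_2$, and put $y=g-e$. Expanding $\Pi(e+y)=0$ gives

$$y=\sum_{i\ne1}q_iy^i,\qquad q_i=-\frac{\Pi^{(i)}(e)}{i!\,\Pi'(e)}\in E_2.$$

The $\nu(q_i)$ stay bounded as $e\to g$. For $e$ close to $g$, Lemma 3.1.3(b) gives $p_{D+14}(y)\le C\nu(y)$. Hence $p_{D+14}(g)\le C\nu(g)$. □

Write $\Delta(g,F)=\inf_{\theta\in F}\nu(g-\theta)$.

**Corollary 3.1.5.** *If $b$ is transcendental over $F$, then $\Delta(g,F)\le\nu(dg/db)\,\Delta(b,F)$ for all $g\in L$.*

*Proof.* We may suppose $\Delta(g,F)>0$. Then $g$ is transcendental over $F$, and $L$ is algebraic over $F(g)$. Apply the lemma with $g$ in place of $b$, the derivation $d/dg$, and $C=1/\Delta(g,F)$. At the element $b-\theta$ it gives $\nu(db/dg)\le\nu(b-\theta)/\Delta(g,F)$. □

## 3.2 The Cost of a Value

Let $a\in[-1,1]^m\subset K^m$ be generic over $R$, and let $K$ be algebraic over $R(a)$.

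**Definition 3.2.1.** *Let $V_D$ be the set of values at $a$ of bounded circuits over $R$ of depth at most $D$. We call*

$$\|g\|_D=\inf\{\nu(\lambda):\lambda\in R_{>0},\ g/\lambda\in V_D\}$$

*the cost of $g\in K$. We also put $N(g)=\max(\nu(g),\nu(\partial_1g),\dots,\nu(\partial_mg))$.*

If $\|g\|_D<1$, then $g\in V_D$. Lemma 2.1.3(a) gives $N(g)\le\|g\|_D$. The central step of our argument is that this obvious lower bound is attained.

**Theorem 3.2.2.** *For every $g\in K$ we have $\|g\|_{14m}=N(g)$.*

*Proof.* **The cost is a gauge.** Rule (G1) is clear. Applying a homogeneous bounded circuit does not increase the largest cost, which gives (G3).

Both sides of (G2) are invariant under scaling the $g_i$ by elements of $R^\times$. For a product, take every $\nu(g_i)$ slightly below $1$. Lemma 2.1.3(d) gives

$$\|g\|_{D+1}\le\max(1,\max_i\|g_i\|_D)\le\max_i\|g_i\|_D/\nu(g_i),$$

and we let $\nu(g_i)\to1$. For an inverse, take $g_1>0$ with $\nu(g_1)$ slightly above $1$, and argue in the same way with $1/g_1=\mu(1,1,g_1)$.

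**Ordering the coordinates.** Put $F_0=R$ and $r_0=1$. Given $F_{j-1}$, let

$$r_j=\max_{i\ge j}\Delta(a_i,F_{j-1}).$$

Renumber so that $a_j$ attains this maximum, and let $F_j$ be the real closure of $F_{j-1}(a_j)$ in $K$. Then $r_0\ge r_1\ge\cdots$. Let $J$ be the last index with $r_J>0$. We claim that for $j\le J$:

1. $\|g\|_{14j}\le\nu(g)/r_j$ for $g\in F_j$;
2. $\|a_i-\theta\|_{14j}\le\max(1,\nu(a_i-\theta)/r_j)$ for $\theta\in F_j$ and $i>j$;
3. $\|g\|_{14j}\le N(g)$ for $g\in F_j$.

**Basis step.** For $j=0$ these follow from $\|a_i\|_0\le1$ and $\|\theta\|_0=\nu(\theta)$ for $\theta\in R$.

**Inductive step.** For $\theta\in F_{j-1}$ we have $\nu(a_j-\theta)\ge r_j$. The preceding case of (2) thus gives $\|a_j-\theta\|_{14(j-1)}\le\nu(a_j-\theta)/r_j$. Together with the preceding case of (1), Lemma 3.1.4 now proves (1).

For (2), choose $\theta_0\in F_{j-1}$ with $\nu(a_i-\theta_0)\le(1+\epsilon)r_j$. Then $a_i-\theta_0$ has cost at most $1+\epsilon$. By (1), $\theta-\theta_0$ has cost at most $\max(1+\epsilon,\nu(a_i-\theta)/r_j)$. Let $\epsilon\to0$.

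For (3), Corollary 3.1.5 gives $\theta\in F_{j-1}$ with $\nu(g-\theta)\le r_j(N(g)+\epsilon)$. By (1),

$$N(g-\theta)\le\|g-\theta\|_{14j}\le N(g)+\epsilon.$$

Hence $N(\theta)\le N(g)+\epsilon$, and the preceding case of (3) bounds the cost of $\theta$. Let $\epsilon\to0$.

**The remaining coordinates.** If $J=m$ we are done. Otherwise put $F=F_J$ and $D=14J$. The point $b=(a_{J+1},\dots,a_m)$ is generic over $F$, and it is a limit of points $\theta\in F^{m-J}$.

Given $g\ne0$, write $g=\phi(b)$ with $\phi$ Nash over $F$. Choose $\Pi\in F[B,T]$ with $\Pi(b,g)=0$ and $\Pi_T(b,g)\ne0$. For $\theta$ near $b$ put

$$e=\phi(\theta)\in F,\qquad u=b-\theta,\qquad y=g-e,\qquad\epsilon=\max(\nu(y),\max_i\nu(u_i)).$$

Then $\epsilon\to0$ as $\theta\to b$. Expanding $\Pi$ about its zero $(\theta,e)$ gives

$$y=\sum_{i>J}c_iu_i+Q(u,y).$$

Here $c_i\to\partial_ig$, and $Q$ has bounded degree and no terms of degree below two. All coefficients lie in $F$ and have bounded absolute value, hence bounded cost by (1). By (2), $\|u_i\|_D\le1$ for $\theta$ near $b$.

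Write the right side as $\sum_kq_ky^k$. Then $\nu(q_1)=O(\epsilon)$, and (G2) gives $\|q_k\|_{D+1}=O(1)$ for every $k$, with

$$\|q_0\|_{D+1}\le\max(\max_i\nu(c_i),O(\epsilon)).$$

For $\theta$ close enough to $b$, Lemma 3.1.3(b) therefore gives $\|y\|_{D+5}\le N(g)$. (This is trivial if $y=0$.) It follows that $N(e)\le N(g)$, and so $\|e\|_D\le N(g)$ by (3). Since $g=e+y$ and $D+5\le14m$, the theorem follows. □

## 3.3 Covering and Gluing

We pass from one point to the cube $X=[-1,1]^n\subset R^n$, where $R$ has a scale $s$. We call a semialgebraic function *$s$-small* if it is bounded by $s$ and is $s$-Lipschitz on $X$. A *test point* is a point $a$ of the cube over a real closed extension $K$ in which $s$ is still a scale. We may always take $K$ algebraic over $R(a)$.

Every circuit constructed in Sections 3.3 to 3.5 has depth bounded in terms of $n$. Indeed, each construction either stacks a bounded number of earlier circuits or replaces every coefficient by the circuit $\mu$. Minima and polynomials with arbitrarily many terms add at most two layers.

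**Lemma 3.3.1.** *If a family of semialgebraic sets over $R$, open in $X$, covers all test points, then finitely many of them cover $X$.*

*Proof.* Otherwise, by the compactness theorem, the cube over some real closed extension has a point $a'$ lying in all the complements. A closed semialgebraic set is a finite union of sets given by non-strict polynomial inequalities. Such inequalities survive passage to the residue field of the convex hull of $R$. In that field $s$ is a scale, so the residue of $a'$ is an uncovered test point. □

**Lemma 3.3.2.** *Let $f$ be $s$-small, let $a$ be a test point, and put $\kappa=s^{1/4}$. After renumbering, $a=(a',a'')$, where $a'\in K^m$ is generic and $K$ is algebraic over $R(a')$. Moreover $f(a)/\kappa$ and all the $\kappa a_i$ are values of bounded circuits at $a'$.*

*Proof.* The differentials $da_i$ span the space of differentials of $K$ over $R$, of dimension $m$ say. Choose $m$ of them whose determinant is largest in absolute value. The corresponding coordinates $a'$ form a transcendence basis, and Cramer's rule gives $|\partial_ja_i|\le1$. Writing $a$ as a Nash function of $a'$, we get $|\partial_j(f(a))|\le s$. Thus $N(f(a)/\kappa)<1$ and $N(\kappa a_i)<1$, and Theorem 3.2.2 applies. □

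To join local formulas we need distance functions. We obtain them from the Lipschitz cells of Kurdyka (1992) and Parusiński (1994), in the following form (Pawłucki, 2008). The passage from derivative bounds to Lipschitz bounds over a real closed field is also given by Fornasiero and Vasquez Rifo (2010).

**Theorem 3.3.3.** *There is an integer $M_n$ with the following property. Every bounded open semialgebraic subset of $R^n$ contains a dense finite union of cells, each of which has, after a permutation of coordinates, the form*

$$\{x:\phi_j(x_1,\dots,x_{j-1})<x_j<\psi_j(x_1,\dots,x_{j-1}),\ 1\le j\le n\}.$$

*Here $\phi_j<\psi_j$ are semialgebraic and $M_n$-Lipschitz on the cell defined by the preceding inequalities.*

**Lemma 3.3.4.** *Let $s$ be any scale and let $\eta\in R_{>0}$.*

*(a) For every nonempty semialgebraic $A\subset X$ there is a bounded circuit $d\ge0$ that vanishes on $A$ and satisfies $d\ge s\operatorname{dist}(\cdot,A)-\eta$ on $X$.*

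*(b) Every $s$-small function is within $\eta$ of a bounded circuit on $X$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. We may assume $\eta\le1$, and we may replace $\eta$ by $3\eta$ in the conclusions.

(a) Apply Theorem 3.3.3 to the open $\eta$-neighbourhood of $A$. For a cell $S$, extend the $\phi_j$ and $\psi_j$ to $R^{j-1}$ by McShane's formula, which preserves semialgebraicity and the Lipschitz constant. Put

$$\rho(x)=\max_j\max(\phi_j-x_j,\ x_j-\psi_j,\ 0).$$

Then $\rho=0$ on $\bar S$. Moving the coordinates of $x$ successively into their allowed closed intervals shows that $\operatorname{dist}(x,S)\le M\rho(x)$ for an integer $M$.

The functions $Ms\phi_j$ and $Ms\psi_j$ are $s^{1/2}$-small and have fewer than $n$ variables. By induction, $Ms\rho$ is within $\eta$ of a bounded circuit $g_S$ on $X$. Take $d=\min_S(g_S-\eta)_+$.

(b) By Lemmas 3.3.1 and 3.3.2, finitely many sets $A_i=\{|f-h_i|<\eta\}$ cover $X$, where each $h_i/\kappa$ is a bounded circuit. Each $h_i-f$ is $s^{1/5}$-Lipschitz. Take $d_i$ from (a) for the set $A_i$ and the scale $s^{1/5}$. Then $f-2\eta\le\min_i(h_i+d_i)\le f+\eta$. □

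## 3.4 From Facets to Neighbourhoods

The next lemma turns the infinitesimal constant $t$ back into a variable. Here $K$ is any real closed field.

**Lemma 3.4.1.** *Let $g$ be semialgebraic near $0\in K^l$, with $g(0)=0$ and an integer Lipschitz constant. Suppose that $F(z)=g(tz)/t$ is a bounded circuit over $K\langle t\rangle$ on each facet of $[-1,1]^l$. Then there is an integer $q$ such that, for every sufficiently small $\delta\in K_{>0}$, some homogeneous bounded circuit $H$ over $K$ satisfies*

$$g(u)=H\big(u,\ |u|\,(|u|/\delta)^{1/q}\big)\quad\text{near }0.$$

*In particular, by (2.3.1), $g$ is a bounded circuit near $0$.*

*Proof.* Let $F=H_{i,\pm}$ on the facet $z_i=\pm1$. For a large integer $M$, the function $F$ equals $\min_{i,\pm}(H_{i,\pm}+M(1\mp z_i))$ on the whole boundary of the cube. Let $w_1,\dots,w_r\in[-1,1]$ be the coefficients of this circuit. They are germs of functions of $t$.

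The intermediate values $v$ of the circuit are bounded by an integer $M'$. Replace each product $w_iv$ by $\mu(v,M'w_i,M')$. We obtain a circuit $G(w,z)$ with rational coefficients. For small $u\neq0$ and $t=|u|$,

$$g(u)=t\,G(w(t),u/t)=G^h(t\,w(t),u,t).$$

It remains to compute $t\,w(t)$ for a single germ with $|w|\le1$.

Write $w=W(\tau)$, where $\tau=t^{1/q}$ and $W$ is an algebraic power series. One $q$ serves for all the $w_i$. Let $\Pi(\tau,W)=0$ be the minimal polynomial equation of $W$, and let $e$ be the order of $\Pi_W(\tau,W(\tau))$. For $k>e$ write $W=W_k+\tau^kY$, where $W_k$ is the Taylor polynomial of degree $k$. Then $Y(0)=0$, and dividing the equation by $\tau^{k+e}$ gives

$$Y=\tau\,Q(\tau,Y)$$

for a polynomial $Q$. Now rescale so that $\tau=(t/\delta)^{1/q}$. For all small $\delta$, the coefficients of $Q$, and those expressing $W$ through $\tau$ and $Y$, lie in $[-1,1]$.

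For small $\tau$, Lemma 2.2.1 applies to $P(T)=\frac12-T+\tau Q(\tau,T-\frac12)$ and its root $\frac12+Y$. The quantities $S_0$ and $S_1$ are bounded circuits in $\tau$, and they tend to $1$ and $\frac12$. Hence $\frac12+Y=2\mu(S_1,\frac12,S_0)$.

So $w=B(\tau)$ for a bounded circuit $B$ whose depth is an absolute constant, and $t\,w=B^h(t\tau,t)$. □

## 3.5 The Representation Theorem

We first prove the quantitative statement that supports the induction.

**Theorem 3.5.1.** *Let $R$ be a real closed field with a scale $s$. If an $s$-small function $f$ is semialgebraic and $C^1$ on a neighbourhood of $X=[-1,1]^n$, then it equals a bounded circuit on $X$, of depth bounded in terms of $n$.*

*Proof.* We induct on $n$, for all fields at once. The case $n=0$ is trivial.

**Germs.** Let $K$ be any real closed field, and let $1\le l\le n$. Let $g$ be semialgebraic and $C^1$ near $0\in K^l$, with $g(0)=0$ and $|\nabla g(0)|\le1$. We claim that Lemma 3.4.1 applies to $g$.

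The Lipschitz constant of $g(u)-\nabla g(0)\cdot u$ on $|u|\le t$ is a semialgebraic function of $t$ that tends to zero. For small $t$ it is at most $t^\epsilon$, for some rational $\epsilon>0$. Thus $g(tz)/t-\nabla g(0)\cdot z$ is $t^\epsilon$-small over $K\langle t\rangle$, where $t^\epsilon$ is a scale. The facets have dimension $l-1<n$, so the inductive hypothesis proves the claim.

**Neighbourhoods of test points.** Let $a=(a',a'')$ and $\kappa$ be as in Lemma 3.3.2. Write $a''=\phi(a')$ with $\phi$ Nash over $R$. Since $a'$ is generic, that lemma gives bounded circuits $B_0$ and $B$ with

$$B_0(x')=f(x',\phi(x'))/\kappa,\qquad B(x')=\kappa\,\phi(x')$$

on an open set containing $a'$. If $m=n$, this already expresses $f/\kappa$ near $a$. Otherwise put

$$G(x',u)=\big(f(x',\phi(x')+u/\kappa)-f(x',\phi(x'))\big)/\kappa.$$

The germ $g(u)=G(a',u)$ over $K$ satisfies $|\nabla g(0)|\le s/\kappa^2<1$. It therefore has the form given by Lemma 3.4.1. We may choose $\delta\in R$, because $s$ is a scale of $K$.

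The coefficients $w_i$ of the resulting circuit $H$ lie in $K$, so we must compute them from $a'$. By Theorem 3.2.2, for small $\lambda\in R_{>0}$ every $\lambda w_i$ is the value at $a'$ of a bounded circuit over $R$. Since $H$ is homogeneous, its intermediate values $v$ satisfy $|v|\le\lambda$ when $u$ is small. We may thus replace each $w_iv$ by $\mu(v,\lambda w_i,\lambda)$.

Together with (2.3.1), this gives a bounded circuit $H_1$ over $R$ and some $\eta\in R_{>0}$ such that $G(a',u)=H_1(a',u)$ whenever $|u|<\eta$. That is a semialgebraic condition on $a'$, so it holds on an open set containing $a'$. Consequently

$$f(x',x'')/\kappa=B_0(x')+H_1\big(x',\ \kappa x''-B(x')\big)$$

on an open semialgebraic set over $R$ that contains $a$.

**Gluing.** By Lemma 3.3.1, finitely many open sets $U_i$ cover $X$, with $f=h_i$ on $U_i\cap X$ and each $h_i/\kappa$ a bounded circuit. Since $X$ is closed and bounded, the cover has a Lebesgue number $\gamma\in R_{>0}$. That is, $X$ is covered by the sets $A_i$ of points of $X$ whose open $\gamma$-ball lies in $U_i$. We discard any empty $A_i$.

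Put $s'=s^{1/5}$. Take $d_i$ from Lemma 3.3.4(a) for the set $A_i$, the scale $s'$ and the error $s'\gamma/2$. The function $h_i-f$ is $(s'/2)$-Lipschitz on $X$ and vanishes on $A_i$. Outside $U_i$ we have $\operatorname{dist}(\cdot,A_i)\ge\gamma$, and so

$$d_i\ge\tfrac12s'\operatorname{dist}(\cdot,A_i)\ge f-h_i.$$

Thus $h_i+d_i\ge f$ on all of $X$, with equality on $A_i$. Hence $f=\min_i(h_i+d_i)$. □

We can now return to the real numbers.

**Theorem 3.5.2.** *For every $n$ there is a number $D(n)$ with the following property. Every $C^1$ semialgebraic function on an open subset of $\mathbb R^n$ is represented exactly, on each compact subset, by a rectified functional neural network of depth at most $D(n)$.*

*Proof.* Let $p$ be a point of the compact set. The step on germs in the preceding proof, with $K=\mathbb R$, applies to a nonzero multiple of $f(p+u)-f(p)$. So $f$ is a circuit near $p$.

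Cover the compact set by finitely many closed cubes $A_i$ on which $f$ equals a circuit $h_i$. The function $f$ is Lipschitz on their union. There it equals $\min_i(h_i+M\operatorname{dist}(\cdot,A_i))$ for large $M$. The distance to a cube is a maximum of affine functions, so Lemma 2.1.2 finishes the proof. □

For example, the theorem covers the entries of a matrix inverse, a simple eigenvalue of a symmetric matrix, and the squared distance to any convex semialgebraic set. It also describes the whole class without reference to integrals.

**Corollary 3.5.3.** *A function is representable on $\mathbb R^n$ if and only if it is a finite composition of affine functions and homogeneous semialgebraic functions $\mathbb R^l\to\mathbb R$ that are $C^1$ away from the origin.*

*Proof.* Gates are functions of the second kind. Conversely, a function of the second kind agrees with a circuit $H$ on the compact set $|x|=1$, and so it equals $H^h(x,|x|)$ everywhere. □

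## 3.6 Functions of Two Variables

In the plane, the obstruction of Theorem 2.3.3 is the only one.

**Theorem 3.6.1.** *A semialgebraic function $f$ on an open set $\Omega\subset\mathbb R^2$ is representable on every compact subset if and only if it is locally Lipschitz and all its blow-ups at points of $\Omega$ have asymptotes.*

*Proof.* We have already shown necessity. For sufficiency, we first note that a function of one variable is a bounded circuit if it is one on each of finitely many adjacent closed intervals. Up to a constant, it is the sum of these circuits evaluated at the argument clipped to each interval.

**Functions on the line.** Let $\phi:\mathbb R\to\mathbb R$ be $C^1$ and semialgebraic, with an asymptote at each end. We claim that $\phi$ is a circuit. On $[-1,1]$ this follows from Theorem 3.5.2. The function $\psi(\tau)=\tau\phi(1/\tau)$ has a Puiseux expansion $c+O(\tau)$ at $0^+$. It thus extends to a $C^1$ semialgebraic function around $[0,1]$, and is a circuit on $[0,1]$. Then $\phi(z)=\psi^h(1,z)$ for $z\ge1$. The other end is treated in the same way.

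**Reduction to a facet.** Fix $p\in\Omega$. By Lemma 3.4.1 and the gluing in Theorem 3.5.2, it suffices to show that

$$F(z)=\big(f(p+t(1,z))-f(p)\big)/t$$

is a bounded circuit over $\mathbb R\langle t\rangle$ on $[-1,1]$. The other facets are alike. After subdividing, discarding the affine pieces and changing signs, we may work on an interval $[\alpha,\beta]$ where $F$ is $C^1$ and $F'$ is strictly increasing.

Let $Z$ be the inverse of $F'$. Let $y_0\le y_r$ be the limits of $F'(\alpha)$ and $F'(\beta)$ as $t\to0$. Puiseux's theorem with a parameter (Pawłucki, 1984) gives a subdivision $y_0<\dots<y_r$, with $r=0$ if the two limits agree. On each $(y_{j-1},y_j)$, the germ $Z(y)$ is a power series in a root of $t$ whose coefficients are analytic in $y$. Stopping at the first nonconstant coefficient, we have

$$Z(y)=\theta_j+\rho_j\big(\zeta_j(y)+o(1)\big).$$

Here $\theta_j$ and $\rho_j>0$ are bounded germs, and $\zeta_j$ is strictly increasing.

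**Removing the blow-ups.** Define $\phi_j$ on $\mathbb R$, up to a constant, by $\phi_j'=\zeta_j^{-1}-y_{j-1}$ on the range of $\zeta_j$. Outside that range, extend $\phi_j'$ continuously by constants.

By monotonicity, $F'(\theta_j+\rho_jv)\to\zeta_j^{-1}(v)$ for $v$ in the range of $\zeta_j$. Fix $v_0$ in that range. There $\phi_j$ differs by an affine function from the limit of

$$\big(F(\theta_j+\rho_jv)-F(\theta_j+\rho_jv_0)\big)/\rho_j.$$

This limit is semialgebraic, and on any unbounded end of the range it is a blow-up of $f$. Hence $\phi_j$ has asymptotes and is a circuit. So

$$F_1(z)=y_0z+\sum_j\phi_j^h(z-\theta_j,\rho_j)$$

is a bounded circuit over $\mathbb R\langle t\rangle$.

At $z=Z(y)$ with $y_{j-1}<y<y_j$, the derivative of the $i$-th summand tends to $y_i-y_{i-1}$ for $i<j$, to $y-y_{j-1}$ for $i=j$, and to $0$ for $i>j$. Thus $F'-F_1'$ is infinitesimal at all these points. Both derivatives are nondecreasing, with values in $[y_0,y_r]$ up to infinitesimals. So $F'-F_1'$ is infinitesimal throughout $[\alpha,\beta]$.

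Its maximum modulus is attained, and is therefore bounded by a scale. Subtract a constant from $F-F_1$ and extend it affinely beyond the endpoints. Theorem 3.5.1 shows that the result is a bounded circuit. □

# 4 Conclusion

We asked which closed forms a rectified functional neural network can produce. Piecewise constant weight surfaces give only piecewise linear functions. Piecewise polynomial surfaces give every $C^1$ semialgebraic function on a compact set, with no error and with a depth fixed by the dimension. The polynomial degree controls which algebraic irrationalities can appear, and depth cannot replace it.

Below $C^1$ the networks have a limitation that approximation theorems cannot detect, since every blow-up must have an asymptote. In two variables this condition, together with being Lipschitz and semialgebraic, characterizes the class.

## 4.1 Future Work

Three questions remain open. First, for $n\ge3$ we have the description in Corollary 3.5.3, but no test comparable to Theorem 3.6.1. Second, we have not optimized $D(n)$, and our compactness argument gives no explicit bound on the degree or the number of pieces.

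Third, our constructions use several polynomial pieces in each layer. With only one piece, the represented function is $C^1$ outside finitely many level sets, because a layer that vanishes identically determines the output. Even $x+|y|$ is then excluded. It would be interesting to know whether this smaller class still contains every Nash function.
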